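\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\title{A simple $\tilde O(\sqrt T)$-regret algorithm for bandit convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hazan and Li that an explicit algorithm attains
$\tilde O(\sqrt T)$ regret in bandit convex optimization, with high probability and against
an adaptive adversary. Our algorithm keeps multiplicative weights on a fixed grid, splits them
greedily into simplices, and plays a uniform point of a random simplex. It never restarts. The
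analysis consists of two elementary facts about simplices and one use of Markov's inequality.
\end{abstract}

\section{Introduction}

In bandit convex optimization (BCO) a learner plays $T$ points of a convex body in $\reals^d$.
Each point is charged according to a convex function picked by an adversary, and the charge is
all that the learner gets to see. She wants her total loss to be close to that of the best
single point.

Hazan and Li \cite[Section 6.2]{HL} gave the first explicit algorithm whose regret has the
optimal exponent in $T$. Their main theorem, with its corollary for Exp3.P, bounds the regret
against an adaptive adversary by
\begin{equation}\label{eq:HL}
2^{d^4}(\log T)^{2d}\,\log\tfrac1\delta\,\sqrt T
\qquad\text{with probability at least } 1-\delta .
\end{equation}
Their loss estimates can be trusted only near a shrinking region. They must therefore detect
when the optimum has escaped, restart, and show that restarting costs nothing. Later algorithms
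have far better dependence on $d$, but the kernel and Newton methods among them all retain a
restart argument.

In this paper we reprove \eqref{eq:HL} with an estimator that is valid on the whole grid at
once, so that there is no region to escape from. Specifically:
\begin{enumerate}
\item We give an explicit algorithm with regret $d^{O(d)}\sqrt T\log(2T/\delta)$ against an
adaptive adversary, with probability at least $1-\delta$. The algorithm does not need to know
$\delta$, and the losses need not be Lipschitz.
\item We deduce \eqref{eq:HL} with its stated constant, whenever both of its logarithms are
at least one.
\item The proof is self-contained. It needs no ellipsoids, curvature estimates, extension of
the losses, minimax theorem or martingale concentration theorem.
\end{enumerate}
The new ingredient is a decomposition of an arbitrary distribution on the grid into simplices,
largest first.

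\paragraph{What is not achieved?}
As in \cite{HL}, the regret is exponential in the dimension. Moreover, our running time per
round is polynomial in $T$ for fixed $d$. Separately from their main theorem, Hazan and Li
state a running time of $(\log T)^{\mathrm{poly}(d)}$, which we do not match.

\subsection{Prior work}

The study of BCO began with \cite{Kleinberg,FKM}, and two routes to $\tilde O(\sqrt T)$ regret
have since been developed. The first bounds a Bayesian information ratio and appeals to minimax
duality \cite{BDKP,BE,Lat20}. Such bounds can be converted into algorithms \cite{LG}, and into
high-probability guarantees \cite{FRSS}, by a further duality argument and a minimax problem
in every round.

The second route is constructive. After \cite{HL}, Bubeck, Eldan and Lee \cite{BEL} obtained
regret $\tilde O(d^{9.5}\sqrt T)$ using kernels, a focus region, restarts and an increasing
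learning rate. Online Newton methods lowered the exponent of $d$ to $3.5$ \cite{FHLM}, to $2.5$
\cite[Chapter 11]{LatBook}, and recently to $1.5$ \cite{BJLR,HZ}; see \cite{HZ} for further
recent references. The method of He and Zhang \cite{HZ} dispenses with projections, and already
gives $O(\sqrt T\log T)$ for fixed $d$ and $\delta$. It still extends the losses beyond the
domain, estimates curvature and restarts. These results are stronger than ours in dimension and
in running time. What we contribute is a simpler proof.

The closest work is \cite[Sections 2 and 3]{BEL}, which gives a short pseudo-regret bound
without restarts for $d=1$. We take three ideas from it: playing a smoothed version of the
weights, estimating the loss at a point by contracting a random action towards that point, and
controlling the variance by the integral of an upper envelope of the kernels. Our decomposition
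makes these ideas work in every dimension.

The other tools also have precedents. The update is the logarithmic form of implicit
exploration \cite{KNVM,Neu}, and bounding a single exponential moment of the regret is in the
spirit of \cite{FRSS}. Lemma~\ref{lem:box} is the exchange argument behind barycentric spanners
\cite{AK}, and Lemma~\ref{lem:grid} shrinks the comparator as in \cite{FKM}. The change of
measure in Lemma~\ref{lem:vertex} is a case of the stick-breaking identity for Dirichlet
distributions \cite{Seth}. Peeling a distribution into well-shaped pieces was suggested by
outlier removal \cite{DV}.

\subsection{Paper structure}

Section~\ref{sec:prelim} fixes the setting and the grid, and Section~\ref{sec:arms} explains
what we require of an estimator. Sections~\ref{sec:geometry} and~\ref{sec:peeling} prove the
two facts about simplices. Section~\ref{sec:algorithm} states the algorithm and derives the
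main theorem from a one-round inequality, which is proved in Section~\ref{sec:analysis}.

\section{Preliminaries}\label{sec:prelim}

Let $\K\subset\reals^d$ be compact and convex. Passing to its affine hull, we assume that it has
nonempty interior. A \emph{loss} is a convex function $f:\K\to[0,1]$; the same range is implicit
in the use of Exp3.P in \cite{HL}. In round $t$ the adversary picks a loss $f_t$, knowing
everything that happened in earlier rounds. The learner then uses fresh randomness to pick
$x_t\in\K$, and observes $f_t(x_t)$. Her regret is
\[
\R_T=\sum_{t=1}^T f_t(x_t)-\inf_{x\in\K}\sum_{t=1}^T f_t(x).
\]
We write $\E_t$ for expectation conditioned on the first $t-1$ rounds and on $f_t$. Logarithms
are natural.

\paragraph{Largest simplices.}
The $k$-dimensional volume of a $k$-simplex $\Delta$ is denoted $|\Delta|$, and a point has
volume one. Let $S$ be a nonempty compact set whose affine hull has dimension $k$. A
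\emph{largest simplex} of $S$ is a $k$-simplex of maximal volume among those with vertices
in $S$.

\begin{lem}[Enclosing box]\label{lem:box}
If $\Delta=\conv\{v_0,\dots,v_k\}$ is a largest simplex of $S$, then $\conv S$ lies in the
parallelepiped $\{v_0+\sum_{i=1}^k c_i(v_i-v_0):|c_i|\le1\}$, which has volume
$2^kk!\,|\Delta|$.
\end{lem}
\begin{proof}
Write $x\in S$ as $v_0+\sum_i c_i(v_i-v_0)$. Replacing $v_i$ by $x$ multiplies the volume of the
simplex by $|c_i|$, so $|c_i|\le 1$.
\end{proof}

\paragraph{The grid.}
Let $n=d\sqrt T$. Choose affine coordinates in which $\conv\{0,ne_1,\dots,ne_d\}$ is a largest
simplex of $\K$. This simplex contains $[0,\sqrt T]^d$, so by Lemma~\ref{lem:box},
\[
[0,\sqrt T]^d\subseteq\K\subseteq[-n,n]^d .
\]
The grid is $G=\K\cap\mathbb Z^d$. Throughout the paper we set
\[
B=(d+1)(d+2),\qquad C=2^dd!,\qquad L=d\log\big(6d^2\sqrt T\big).
\]
The number of grid points is $N\le(2n+1)^d\le e^L$.

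\begin{lem}[Rounding]\label{lem:grid}
For every $x\in\K$ there is $y\in G$ such that $f(y)\le f(x)+1/\sqrt T$ for every loss $f$.
\end{lem}
\begin{proof}
Let $\varepsilon=1/\sqrt T$, and obtain $y$ by rounding up each coordinate of
$(1-\varepsilon)x$. Then $y=(1-\varepsilon)x+\varepsilon x'$ with
$x'\in[0,\sqrt T]^d\subseteq\K$. Hence $y\in G$ and
$f(y)\le(1-\varepsilon)f(x)+\varepsilon$.
\end{proof}

\section{The insufficiency of playing grid points}\label{sec:arms}

This section serves as motivation only. Treating the grid points as arms of Exp3 \cite{ACFS}
gives a bound of order $\sqrt{NT\log N}$, which is too large since $N$ is of order $T^{d/2}$.
It helps to see where the factor $N$ comes from.

Suppose that we hold weights $p$ on $G$, draw an action $z$ from a density $q$, and estimate
$f(y)$ by $g_y(z)/q(z)$. We will use only three properties of such an estimator:
\[
0\le g_y\le h,\qquad \int g_y\le f(y),\qquad \sum_y p(y)g_y=qf .
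\]
The second says that no comparator is overcharged on average. The third says that the weighted
estimate is the loss actually paid. The mass $\int h$ of the common envelope plays the part of
the number of arms. Exp3 takes $q=p$, $g_y=f(y)\mathbf 1_{\{y\}}$ and $h=1$ on $G$, so the mass
is $N$. By playing \emph{between} the grid points we will get mass $O(CL)$, after an affine
rescaling of $f$.

\section{Geometry of convex functions on a simplex}\label{sec:geometry}

We first treat weights that are uniform on the vertices of one $k$-simplex $\Delta$. For a
vertex $v$, let $b_v:\Delta\to[0,1]$ be its barycentric coordinate, and define
\[
\phi_{\Delta,v}(x)=(k+1)\big((k+2)\,b_v(x)-1\big).
\]
Since the $k+1$ coordinates sum to one, on $\Delta$ we have
\begin{equation}\label{eq:phi}
-(k+1)\le\phi_{\Delta,v}\le(k+1)^2,\qquad \sum_v\phi_{\Delta,v}=k+1 .
\end{equation}
One uniform sample from $\Delta$ now gives an optimistic estimate at every vertex.

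\begin{lem}[Vertex inequality]\label{lem:vertex}
Let $X$ be uniform on a simplex $\Delta\subseteq\K$. For every vertex $v$ and every loss $f$,
\[
\E\big[\phi_{\Delta,v}(X)f(X)\big]\le f(v).
\]
\end{lem}
\begin{proof}
For $k=0$ both sides are equal, so let $k\ge1$. Draw $\rho\in[0,1]$ with density $(k+1)r^k$,
independently of $X$, and put $Y=\rho X+(1-\rho)v$. Given $\rho=r$, the point $Y$ is uniform on
$\{x\in\Delta:b_v(x)\ge1-r\}$, a set of volume $r^k|\Delta|$. So $Y$ has density
\[
\int_{1-b_v(x)}^1\frac{(k+1)r^k}{r^k|\Delta|}\,dr=\frac{(k+1)\,b_v(x)}{|\Delta|}.
\]
By convexity and $\E\rho=\frac{k+1}{k+2}$,
\[
\E\big[(k+1)b_v(X)f(X)\big]=\E f(Y)\le\frac{k+1}{k+2}\,\E f(X)+\frac{1}{k+2}\,f(v).
\]
Multiply by $k+2$ and rearrange.
\end{proof}

\section{The peeling lemma}\label{sec:peeling}

General weights are reduced to the previous case by Algorithm~\ref{alg:peel}.

\begin{algorithm}[h!]
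\caption{Peel}\label{alg:peel}
\begin{algorithmic}[1]
\STATE Input: a probability distribution $p$ on $G$. Set $w=p$.
\FOR{$j=1,2,\dots$ as long as $w\ne0$}
\STATE Let $\Delta_j$ be a largest simplex of $S_j=\{y:w(y)>0\}$, with ties broken in a fixed
order. Let $V_j$ be its vertex set and $k_j$ its dimension.
\STATE Let $a_j=\min_{v\in V_j}w(v)$, and subtract $a_j$ from $w(v)$ for every $v\in V_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step removes a point from the support of $w$. So there are at most $N$ steps, and
\begin{equation}\label{eq:peel}
p(y)=\sum_{j:\,y\in V_j}a_j,\qquad \sum_j(k_j+1)a_j=1 .
\end{equation}
The sets $S_j$ decrease, and $\Delta_j$ has the same affine hull as $S_j$. Hence all simplices
of the same dimension $k$ share one affine hull $A_k$. Let $\Omega=\{(k,x):x\in A_k\}$ be the
disjoint union of these flats. Integrals over $\Omega$ use $k$-dimensional volume on the layer
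$A_k$. Define the uniform densities and their envelope by
\[
u_j(k,x)=\frac{\mathbf 1\{k=k_j,\ x\in\Delta_j\}}{|\Delta_j|},\qquad h=\max_j u_j .
\]
There may be nearly $N$ simplices, but their envelope has only logarithmic mass.

\begin{lem}[Peeling]\label{lem:peel}
For every input $p$ we have $\int_\Omega h\le\frac32CL$.
\end{lem}

\subsection{Proof intuition in one dimension}

On the line, Peel repeatedly pairs the leftmost remaining point with the rightmost one. The
resulting intervals are nested, so they share a point $c$. Any of them that contains $x$ has
length at least $\max\{1,|x-c|\}$. Thus $h(1,x)\le1/\max\{1,|x-c|\}$, and the integral of this
over $[-n,n]$ is logarithmic. In higher dimension the simplices are not nested, and
Lemma~\ref{lem:box} takes the place of nesting.

\subsection{Proof in any dimension}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Fix a layer $k\ge1$, and let $D=2n\sqrt d$, which bounds the diameter of $\K$. For a $k$-simplex
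$\Delta$ with vertices in $G$, the number $(k!\,|\Delta|)^2$ is the Gram determinant of $k$
independent integer vectors of length at most $D$. Therefore $1\le k!\,|\Delta|\le D^k$.

On this layer, $\{h>s\}$ is the union of those $k$-simplices $\Delta_j$ with $|\Delta_j|<1/s$.
It is empty for $s\ge k!$. When it is nonempty, let $\Delta_i$ be the earliest of these
simplices. All of them lie in $\conv S_i$, so by Lemma~\ref{lem:box} their union has volume at
most $2^kk!\,|\Delta_i|$. Integrating over $s$ gives
\[
\int_{A_k}h\le2^kk!\int_0^{k!}\min\Big\{\frac1s,\frac{D^k}{k!}\Big\}\,ds
=2^kk!\,(1+k\log D)\le2^kk!\,L,
\]
where we used $eD\le 6d^2\sqrt T$. The layer $k=0$ contributes at most $1\le L$. Finally,
$\sum_{k=0}^d2^kk!\le\frac32\,2^dd!$ by induction on $d\ge1$.
\end{proof}

\section{Algorithm and statement of results}\label{sec:algorithm}

\subsection{Algorithm statement and parameter setting}

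Let $p$ be a positive distribution on $G$, decomposed by Peel, and let $f$ be a loss. For
$z=(k,x)\in\Omega$ and $y\in G$ define
\begin{equation}\label{eq:est}
q(z)=\sum_j(k_j+1)a_j\,u_j(z),\qquad
g_y(z)=\sum_{j:\,y\in V_j}\frac{a_j}{p(y)}\,u_j(z)\,
\frac{\phi_{\Delta_j,y}(x)f(x)+d+1}{B}.
\end{equation}
Terms with $u_j(z)=0$ are read as zero. Computing $g_y(z)$ requires only the single value
$f(x)$. The shift by $d+1$ makes $g_y$ nonnegative.

\begin{algorithm}[h!]
\caption{Bandit Simplices}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $p_1$ be uniform on $G$, and let $\eta=1/\sqrt{CT}$.
\FOR{$t=1$ to $T$}
\STATE Run Peel on $p_t$, and draw an index $j$ with probability $(k_j+1)a_j$.
\STATE Play a uniform point $x_t\in\Delta_j$, observe $f_t(x_t)$, and set $z_t=(k_j,x_t)$.
\STATE With $q$ and $g_y$ given by \eqref{eq:est} for $p=p_t$ and $f=f_t$, update
\[
p_{t+1}(y)\ \propto\ \frac{p_t(y)}{1+\eta\,g_y(z_t)/q(z_t)} .
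\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that $z_t$ has density $q$, and that all weights remain positive.

\subsection{Statement of main theorem}

\begin{thm}[Main]\label{thm:main}
For every $T\ge1$, every adaptive adversary and every $\delta\in(0,1)$,
Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
\R_T\le B\sqrt{CT}\,\Big(\frac72L+\log\frac1\delta\Big)+\sqrt T .
\]
\end{thm}

\begin{cor}[The Hazan--Li bound]\label{cor:main}
If $T\ge3$ and $\delta\le1/e$, then with probability at least $1-\delta$,
\[
\R_T\le2^{d^4}(\log T)^{2d}\log\tfrac1\delta\,\sqrt T .
\]
\end{cor}

The two conditions only say that both logarithms are at least one. Some such convention is
implicit in \eqref{eq:HL}, which vanishes at $T=1$ and as $\delta\to1$.

\subsection{Running time}

Peel need not search for exactly largest simplices. Take any $v_0\in S_j$, and successively let
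$v_i$ be a point of $S_j$ farthest from the affine hull of $v_0,\dots,v_{i-1}$, at distance
$\ell_i$, until the hull contains $S_j$. In the resulting Gram--Schmidt coordinates centered at
$v_0$, the set $S_j$ lies in $\prod_{i=1}^k[-\ell_i,\ell_i]$. This box again has volume
$2^kk!\,|\Delta_j|$, which is all that the proof of Lemma~\ref{lem:peel} takes from
Lemma~\ref{lem:box}. With this rule, once the grid has been listed, a round costs
$O(d^2N^2)\le O(d^2(3d)^{2d}T^d)$ arithmetic operations.

\subsection{Analysis sketch}

\textbf{Step 1.} We check that \eqref{eq:est} has the three properties of
Section~\ref{sec:arms}, for a rescaled loss.

\begin{lem}[Estimator]\label{lem:est}
Let $F=(f+d+1)/B$, so that $0\le F\le\frac12$. Then
\begin{enumerate}
\item[(a)] $0\le g_y\le h$ for every $y\in G$;
\item[(b)] $\int_\Omega g_y\le F(y)$ for every $y\in G$;
\item[(c)] $\sum_y p(y)g_y(z)=q(z)F(x)$ at every $z=(k,x)$ with $q(z)>0$.
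\end{enumerate}
\end{lem}

\noindent\textbf{Step 2.} From these properties and the peeling lemma, we show that regret
against a grid point is paid for by growth in the weight of that point.

\begin{lem}[One round]\label{lem:round}
For every round $t$ and every $y\in G$,
\[
\E_t\bigg[\frac{p_t(y)}{p_{t+1}(y)}
\exp\Big(\frac\eta B\big(f_t(x_t)-f_t(y)\big)\Big)\bigg]\le\exp\Big(\frac{3L}{2T}\Big).
\]
\end{lem}

\noindent\textbf{Step 3.} A weight starts at $1/N$ and never exceeds one, so its total growth is
bounded. This gives the theorem, as we show next.

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y\in G$ let $\R(y)=\sum_t(f_t(x_t)-f_t(y))$. The ratios in Lemma~\ref{lem:round} telescope,
so conditioning successively on the rounds gives
\[
\E\bigg[\frac{p_1(y)}{p_{T+1}(y)}\,e^{\eta\R(y)/B}\bigg]\le e^{3L/2}.
\]
Now use $p_1(y)/p_{T+1}(y)\ge1/N$ and sum over $y$:
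\[
\E\exp\Big(\frac\eta B\max_{y\in G}\R(y)\Big)\le N^2e^{3L/2}\le e^{7L/2}.
\]
By Markov's inequality, $\max_y\R(y)\le\frac B\eta(\frac72L+\log\frac1\delta)$ with probability
at least $1-\delta$. By Lemma~\ref{lem:grid}, $\R_T\le\max_y\R(y)+\sqrt T$ on every outcome.
\end{proof}

\section{Analysis and proof of main lemmas}\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:est}}

\begin{proof}
By \eqref{eq:peel}, the coefficients $a_j/p(y)$ in \eqref{eq:est} sum to one. So $g_y$ is a
convex combination of the functions
\[
u_j\cdot\frac{\phi_{\Delta_j,y}\,f+d+1}{B}.
\]
By \eqref{eq:phi} the fraction lies in $[0,1]$ on $\Delta_j$, which gives (a). By
Lemma~\ref{lem:vertex} each of these functions has integral at most $F(y)$, which gives (b).
For (c), exchange the sums and use \eqref{eq:phi} again:
\[
\sum_y p(y)g_y=\sum_j a_ju_j\sum_{v\in V_j}\frac{\phi_{\Delta_j,v}\,f+d+1}{B}
=\sum_j a_ju_j\,(k_j+1)F=qF.\qedhere
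\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Write $p=p_t$ and $f=f_t$. Regard all quantities as functions of the outcome $z=(k,x)$ in
$\{q>0\}$, and let $\xi=\eta h/(q+\eta h)\in[0,1]$. By (a) and (c), the normalizing constant of
the update satisfies
\[
W=1-\sum_{y'}p(y')\frac{\eta g_{y'}}{q+\eta g_{y'}}
\le1-\frac{\eta qF(x)}{q+\eta h}=1-\eta F(x)(1-\xi)\le e^{-\eta F(x)(1-\xi)} .
\]
Since $F\le\frac12$ and $e^{s/2}\le1+s$ on $[0,1]$, it follows that
$We^{\eta F(x)}\le e^{\eta\xi/2}\le1+\eta\xi$.

The update gives $p_t(y)/p_{t+1}(y)=(1+\eta g_y/q)\,W$, and $z_t$ has density $q$. Therefore
\[
\E_t\bigg[\frac{p_t(y)}{p_{t+1}(y)}\,e^{\eta F(x_t)}\bigg]
\le\int_{q>0}(q+\eta g_y)(1+\eta\xi)
\le1+\eta F(y)+\eta^2\int_\Omega h .
\]
The last step uses (b), together with $(q+\eta g_y)\,\xi\le\eta h$, which follows from (a). By
Lemma~\ref{lem:peel} and $\eta^2=1/(CT)$, the right-hand side is at most
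$\exp(\eta F(y)+\frac{3L}{2T})$. Divide by $e^{\eta F(y)}$, and note that
$F(x_t)-F(y)=(f_t(x_t)-f_t(y))/B$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
It remains only to compare constants. Let $\tau=\log T\ge1$. Since $\log\frac1\delta\ge1$, the
bound of Theorem~\ref{thm:main} is at most $\Gamma\sqrt T\log\frac1\delta$, where
$\Gamma=B\sqrt C(\frac72L+1)+1$.

For $d\ge2$ we have $B\le d^4$, $\sqrt C\le d^d$ and $L\le3d^2\tau$. Hence
$\Gamma\le11d^{d+6}\tau\le d^{d+10}\tau\le2^{d^4}\tau^{2d}$.

For $d=1$ we have $\Gamma\le15\tau+63$, which is at most $2\tau^2$ when $\tau\ge10.5$. On
$[1,10.5]$ the convex function $\tau/2-\log(2\tau^2)$ is negative, as it is negative at both
endpoints. In that range, therefore, $\R_T\le T\le2\tau^2\sqrt T$ always holds.
\end{proof}

\end{document}
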